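# Rigidity and flexibility of the infinitesimal generator of measure-based diffusion kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The measure-based Gaussian correlation kernel associates a diffusion process with any measure on Euclidean space. For measures with a $C^4$ density, Bermanis, Wolf and Averbuch showed that its infinitesimal generator is a Laplacian plus a gradient drift. In this paper, we describe the pointwise generator with no assumption on the measure. Almost all of the set where the rescaled operators stay bounded lies on countably many submanifolds of class $C^{1,\alpha}$, for every $\alpha<1$, and their tangent planes determine the second order part of the generator. This fails for $\alpha=1$. The drift behaves in two opposite ways. In full dimension it is rigid: boundedness implies convergence almost everywhere, and the classical formula holds with an approximate gradient. In positive codimension it is unconstrained: on any closed $C^2$ submanifold, any upper semicontinuous density can be paired with any measurable drift by placing an arbitrarily small mass off the submanifold. Two geometric examples show that the results are sharp.

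**Keywords:** Diffusion maps; Measure-based kernel; Infinitesimal generator; Higher order rectifiability; Approximate differentiability

## 1. Introduction

Kernel methods describe a dataset through the affinities between its points. In diffusion maps [9], these affinities are normalized into the transition probabilities of a random walk, and the generator of the walk identifies the geometry that the method recovers. For data with a smooth density on a smooth manifold, this generator is a weighted Laplace–Beltrami operator [9,12].

Bermanis, Wolf and Averbuch [5] proposed to model the data by a measure $\mu$ instead of a manifold. Their measure-based Gaussian correlation (MGC) kernel is defined for every measure. Their main result [5, Theorem 3.5], however, assumes that $\mu$ has a $C^4$ density $q$. It states that the generator acts on $C^4$ functions by

$$\mathcal Lf=-\frac12\Big(\Delta f+\Big\langle\frac{\nabla q}{q},\nabla f\Big\rangle\Big),\tag{1.1}$$

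which is to be read at interior points where $q>0$. Rough densities and singular measures are not covered.

Other asymptotic results allow a richer geometry, but still prescribe it in advance. Shen and Wu [19] computed the generator of a closely related landmark kernel on smooth manifolds. Graph Laplacians near boundaries and intersections of manifolds were studied pointwise in [4], and unions of manifolds were treated variationally in [8]. The drift of the MGC walk is the logarithmic gradient of a Gaussian smoothing of $\mu$. This quantity has been expanded near smooth manifolds [13] and near boundaries and corners [6].

The opposite direction, from local symmetry to geometry, belongs to geometric measure theory. Mattila and Preiss [15] studied measures whose balls have their center of mass at their center. Mayboroda and Volberg [16] and Villa [21] characterized rectifiability by a square function of the displacement of the center of mass. These rectifiability criteria fix the dimension through density bounds, give first order regularity, and do not concern a limiting operator.

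In this paper, we assume no smoothness, dimension, density bound or doubling property. Theorem 3.3 describes the measure and the second order part of the generator wherever the rescaled operators stay bounded. It also shows that on the absolutely continuous part of any measure, almost every point either satisfies (1.1) or has unbounded drift. Theorem 3.7 shows that there is no such formula in positive codimension. There, even among measures whose generator exists almost everywhere, the density and the drift can be prescribed independently. To our knowledge, neither this contrast nor the sharp regularity threshold has appeared in the literature.

The proofs adapt several known ideas. We approximate the measure by ridges of its smoothed density, as is done in statistics [11], and compare polynomial approximations across scales in the manner of Campanato. The full dimensional result is a parabolic relative of the Stein–Zygmund theory of harmonic derivatives [20, Chapter VIII]. Its iteration over times is related to the telescoping method for observability of the heat equation [3]. The construction of prescribed drifts follows the pattern of Lusin type theorems for gradients [1]. The additional ingredient is a way of transferring a drift from one scale to the next without changing its value.

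Section 2 fixes the setting. Section 3 presents the main theorems, and Section 4 gives two examples that show their sharpness. The longer proofs are collected in Appendix A.

## 2. Problem setup

Let $\Omega\subset\mathbb R^n$ be compact and let $\mu\neq0$ be a finite Borel measure on $\Omega$. We write $q$ for the density of its absolutely continuous part, $B(x,r)$ for closed balls, $|A|$ for Lebesgue measure and $\mathcal H^k$ for Hausdorff measure. An interior point $x$ of $\Omega$ is *admissible* if $\liminf_{r\to0}r^{-n}\mu(B(x,r))>0$. By differentiation of measures [14, Chapter 2], $\mu$-almost every interior point is admissible.

### 2.1. Measure-based diffusion

The MGC kernel and its transition operator [5] are

$$\tilde k_\varepsilon(x,y)=\int e^{-|x-z|^2/\varepsilon}e^{-|y-z|^2/\varepsilon}\,d\mu(z),\qquad \tilde P_\varepsilon f(x)=\frac{\int_\Omega\tilde k_\varepsilon(x,y)f(y)\,dy}{\int_\Omega\tilde k_\varepsilon(x,y)\,dy}.$$

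Put $\Delta_\varepsilon=(I-\tilde P_\varepsilon)/\varepsilon$. We say that *the generator exists at $x$* if the finite limit $\mathcal Lf(x)=\lim_{\varepsilon\to0}\Delta_\varepsilon f(x)$ exists for every $f\in C^2(\mathbb R^n)$. Multiplying $\mu$ by a constant does not change $\tilde P_\varepsilon$, so we normalize $\mu(\Omega)=1$ when convenient.

For an orthogonal projection $\Pi$ and a vector $b$, let

$$\mathcal L_{\Pi,b}f=-\frac14\operatorname{tr}\big((I+\Pi)\nabla^2f\big)-\frac12\langle b,\nabla f\rangle.\tag{2.1}$$

Formula (1.1) is the case $\Pi=I$, $b=\nabla q/q$.

### 2.2. Tangent planes

We say that $\mu$ is *$k$-flat at $x$* if there are a $k$-dimensional subspace $T_x$ and a number $\theta(x)\in(0,\infty)$ such that

$$r^{-k}\mu(x+r\,\cdot)\to\theta(x)\,\mathcal H^k|_{T_x}\quad\text{weakly as }r\to0.\tag{2.2}$$

We write $\Pi_x$ for the projection onto $T_x$, and $\Pi_x^\perp=I-\Pi_x$. At such a point $\mu(B(x,r))\le C_xr^k$ for all $r>0$, so (2.2) may also be tested against continuous functions with Gaussian decay.

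We use the following known facts about a Borel set $F$.

**(R1)** Suppose that $F$ is covered by countably many Lipschitz $k$-dimensional graphs and $\mu|_F\ll\mathcal H^k$. Then $\mu$ is $k$-flat at $\mu$-almost every point of $F$, and $\mu|_F=\theta\mathcal H^k|_F$ after a $\mu$-null set is removed from $F$ [2, Theorem 2.83], [14, Corollary 2.14].

**(R2)** Suppose that every $x\in F$ has a $k$-dimensional subspace $T$ with $\operatorname{dist}(y-x,T)=o(|y-x|)$ as $y\to x$ in $F$. Then $F$ is covered by countably many Lipschitz $k$-dimensional graphs [14, Lemma 15.13].

**(R3)** If in addition $0<k<n$, $\mathcal H^k(F)<\infty$, and these distances are $O(|y-x|^{1+\alpha})$ with $0<\alpha\le1$, then $\mathcal H^k$-almost all of $F$ is covered by countably many $C^{1,\alpha}$ graphs of dimension $k$ [10, Theorem 1.1]; see also [18].

A function is *approximately differentiable* at $x$ if it is differentiable at $x$ along a set of Lebesgue density one there. Its gradient in this sense is denoted by $\nabla_{\rm ap}$.

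## 3. Measure-based diffusion for arbitrary measures

Section 3.1 reduces the generator to two local moments of the measure. Section 3.2 establishes the constraints that every generator satisfies. Section 3.3 shows that in positive codimension the drift satisfies none.

### 3.1. Local moments

Throughout, $r=\sqrt{\varepsilon/2}$. Let $Z_r(x)=\int e^{-|y-x|^2/2r^2}d\mu(y)$. Let $\pi_{x,r}$ be the law of $z=(y-x)/r$ under the probability measure $e^{-|y-x|^2/2r^2}d\mu(y)/Z_r(x)$.

**Definition 3.1.** The local moments and the *drift* of $\mu$ at scale $r$ are

$$m_r(x)=\int z\,d\pi_{x,r},\qquad S_r(x)=\int zz^T\,d\pi_{x,r},\qquad b_r(x)=\frac{m_r(x)}r .$$

With $\operatorname{Cov}_r=S_r-m_rm_r^T$, differentiation under the integral gives

$$b_r=\nabla\log Z_r,\qquad r\nabla m_r=\operatorname{Cov}_r-I,\qquad r\,\partial_r\log Z_r=\operatorname{tr}S_r .\tag{3.1}$$

Likewise, $r^2\nabla^2m_r$ is the third central moment of $\pi_{x,r}$. If $\mu(\Omega)=1$, $\mu(B(x,r))\ge r^{n+1}$ and $|y-x|\le r$, then

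$$\int e^{|z|^2/2}\,d\pi_{y,r}=\frac1{Z_r(y)}\le e^2r^{-n-1}.\tag{3.2}$$

**Proposition 3.1.** *Let $x$ be admissible. Then $\Delta_\varepsilon f(x)$ stays bounded as $\varepsilon\to0$ for all linear $f$ if and only if $b_r(x)$ stays bounded. If $\mu$ is $k$-flat at $x$, then*

$$\Delta_\varepsilon f(x)=\mathcal L_{\Pi_x,b_r(x)}f(x)+o(1),\qquad f\in C^2(\mathbb R^n).\tag{3.3}$$

**Proof.** Let $Y$ be the sum of a vector with law $\pi_{x,r}$ and an independent standard Gaussian vector. On $\mathbb R^n$, the function $\tilde k_\varepsilon(x,\cdot)$ is proportional to the density of $x+rY$. We have $\mathbb EY=m_r$ and $\mathbb EYY^T=I+S_r$.

By (3.2), $\mathbb Ee^{|Y|^2/8}\le Cr^{-n-1}$ for small $r$. Hence, for each fixed $\delta>0$, the quantity $\mathbb E[(1+|Y|^2)1_{r|Y|>\delta}]$ decays faster than every power of $r$. In particular, the restriction to $\Omega$ is negligible. Taylor's formula, divided by $\varepsilon=2r^2$, gives

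$$\Delta_\varepsilon f(x)=-\tfrac12\langle b_r,\nabla f\rangle-\tfrac14\operatorname{tr}\big((I+S_r)\nabla^2f\big)+o(1+\operatorname{tr}S_r).$$

For linear $f$ there is no Taylor remainder, and the error is $o(1)$. Finally, (2.2) implies $S_r(x)\to\Pi_x$. $\square$

Mass at a positive distance from an admissible point changes $b_r$ and $S_r$ there by $o(1)$. We may therefore construct examples on all of $\mathbb R^n$ and restrict them to $\Omega$ afterwards.

The drift is a quotient of two expressions that are linear in the measure. Fix $k$, and for a signed or complex measure $\sigma$ put

$$W_r\sigma(x)=(2\pi r^2)^{-k/2}\int e^{-|y-x|^2/2r^2}d\sigma(y),\qquad D_r\sigma=\nabla W_r\sigma .$$

Then $b_r=D_r\mu/W_r\mu$, and $W_r\mu(x)\to\theta(x)$ at $k$-flat points. For a function $\psi$ on a $k$-dimensional submanifold $\mathcal M$, write $[\psi]=\psi\mathcal H^k|_{\mathcal M}$. When $\mathcal M$ is $C^2$, let $H$ be the trace of its second fundamental form $\mathrm{II}$.

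The next proposition is the classical Laplace expansion (compare [9,12,13]) under weak hypotheses.

**Proposition 3.2.** *Let $\mathcal M$ be a $C^2$ submanifold of dimension $k\le n$, and let $x\in\mathcal M$, $c\in\mathbb R$ and $v\in T_x\mathcal M$. Let $\sigma$ be a finite signed measure such that the total variation of $\sigma-[c+\langle v,\cdot-x\rangle]$ in $B(x,r)$ is $o(r^{k+1})$. Then*

$$D_r\sigma(x)\to v+\tfrac12cH(x).$$

*If $\sigma=\mu$, $c>0$ and $x$ is interior to $\Omega$, then the generator exists at $x$ and equals $\mathcal L_{\Pi_x,\,v/c+H/2}$.*

**Proof.** Take $x=0$ and keep only a small piece of $\mathcal M$ around $0$. It is a graph $y=w+\frac12\mathrm{II}(w,w)+o(|w|^2)$ over $w\in T_0\mathcal M$. Its area element is $(1+O(|w|^2))dw$, and $|y|^2=|w|^2+O(|w|^4)$. Substituting $w=rz$ gives

$$D_r[c+\langle v,\cdot\rangle](0)=(2\pi)^{-k/2}\int\Big(\frac zr+\frac12\mathrm{II}(z,z)\Big)(c+r\langle v,z\rangle)e^{-|z|^2/2}dz+o(1),$$

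which tends to $v+\frac12cH$. The difference $\sigma'$ of the two measures contributes at most

$$Cr^{-k-1}\sum_{j\ge1}je^{-(j-1)^2/2}|\sigma'|(B(0,jr))=o(1).$$

If $\sigma=\mu$ and $c>0$, then (2.2) holds with $\theta=c$, and Proposition 3.1 applies. $\square$

If $\mathcal M$ is closed (compact without boundary) and $\psi\in C^1(\mathcal M)$, the errors in this proof are uniform in $x$. Thus

$$D_r[\psi]\to D_0\psi:=\nabla_{\mathcal M}\psi+\tfrac12\psi H\quad\text{uniformly on }\mathcal M.\tag{3.4}$$

Since $D_r[\psi]\to0$ as $r\to\infty$, the map $r\mapsto D_r[\psi]\in C(\mathcal M;\mathbb R^n)$ is bounded and uniformly continuous.

For $k=n$ and $d\mu=q\,dx$, Proposition 3.2 gives (1.1) at every interior point where $q$ is positive and differentiable. This already contains [5, Theorem 3.5].

### 3.2. Infinitesimal generator

Let $\Sigma$ be the set of interior points $x$ of $\Omega$ at which $\Delta_\varepsilon f(x)$ stays bounded as $\varepsilon\to0$ for each of the $n$ coordinate functions $f$. The generator exists at no interior point outside $\Sigma$.

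**Theorem 3.3.** *For every finite Borel measure $\mu$ on $\Omega$, the set $\Sigma$ is, up to a $\mu$-null set, a disjoint union of Borel sets $\Sigma_0,\dots,\Sigma_n$ with the following properties.*

1. *The measure $\mu$ is $k$-flat at every point of $\Sigma_k$, and $\mu|_{\Sigma_k}=\theta\mathcal H^k|_{\Sigma_k}$. The generator exists at $x\in\Sigma_k$ if and only if $b(x)=\lim_{r\to0}b_r(x)$ exists, and then it equals $\mathcal L_{\Pi_x,b(x)}$.*
2. *For every $\alpha\in(0,1)$, the set $\Sigma_k$ is covered by countably many $k$-dimensional submanifolds of class $C^{1,\alpha}$.*
3. *At every $x\in\Sigma_n$ the generator exists, $q$ is positive and approximately differentiable, and*

$$\mathcal Lf(x)=-\frac12\Big(\Delta f(x)+\Big\langle\frac{\nabla_{\rm ap}q(x)}{q(x)},\nabla f(x)\Big\rangle\Big),\qquad f\in C^2(\mathbb R^n).$$

The proof has three parts, which are stated here as lemmas and proved in Appendix A. Normalize $\mu(\Omega)=1$, and for integers $K\ge2$ define the compact sets

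$$E_K=\{x:\ \mu(B(x,r))\ge r^{n+1}\text{ and }|m_r(x)|\le Kr\text{ for all }0<r\le1/K\}.$$

Lemma 3.4 finds an integer dimension at almost every point of $E_K$.

**Lemma 3.4.** *Up to a $\mu$-null set, $E_K$ is a countable union of Borel sets $F$, each of which satisfies the hypotheses of (R1) for some $k\in\{0,\dots,n\}$.*

Lemma 3.5 improves the order of contact with the tangent plane.

**Lemma 3.5.** *Let $x\in E_K$ be a $\mu$-density point of $E_K$ at which $\mu$ is $k$-flat, with $0<k<n$. Then $\operatorname{dist}(y-x,T_x)=O(|y-x|^{1+\alpha})$ as $y\to x$ in $E_K$, for every $\alpha\in(0,1)$.*

Lemma 3.6 turns boundedness into convergence in full dimension. Let $G_a$ denote convolution with the Gaussian density of covariance $a^2I$, and put $u(\cdot,t)=G_{\sqrt t}\,\mu$.

**Lemma 3.6.** *For $M\ge1$, let $F_M=\{x: u(x,t)+|\nabla u(x,t)|\le M\text{ for all }t>0\}$. At Lebesgue almost every $x\in F_M$, the function $q$ is approximately differentiable, and $u(x,t)\to q(x)$ and $\nabla u(x,t)\to\nabla_{\rm ap}q(x)$ as $t\to0$.*

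**Proof of Theorem 3.3.** By Proposition 3.1, every admissible point of $\Sigma$ lies in some $E_K$. Take the sets $F$ of Lemma 3.4 for all $K$. Remove null sets from them so that, by (R1), each remaining point is a flat point and a $\mu$-density point of the corresponding $E_K$. Let $\Sigma_k$ be the intersection of $\Sigma$ with the union of those of dimension $k$. These sets are disjoint because (2.2) determines $k$.

Part 1 follows from (R1) and (3.3). For part 2, the cases $k=0,n$ are trivial. Otherwise, apply Lemma 3.5 and (R3) to the sets $F\cap\{\theta>1/i\}$, which have finite $\mathcal H^k$ measure. Do this for a sequence $\alpha\uparrow1$ and discard the resulting null sets.

At $x\in\Sigma_n$ we have $u(x,t)\to\theta(x)\in(0,\infty)$ and $b_r(x)=\nabla u(x,r^2)/u(x,r^2)$. Hence $x$ lies in some $F_M$. Since $\mu|_{\Sigma_n}$ is absolutely continuous, part 3 follows from Lemma 3.6 and (3.3) after one more null set is discarded. $\square$

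### 3.3. Prescribed drifts

Proposition 3.2 and part 3 of Theorem 3.3 suggest that the drift on $\Sigma_k$ should always be $\nabla_{\mathcal M}\log\theta+H/2$ in an approximate sense. The next theorem shows that for $k<n$ the density need not be differentiable, and that it puts no restriction on the drift.

**Theorem 3.7.** *Let $\mathcal M$ be a closed $C^2$ submanifold of dimension $k<n$ in the interior of $\Omega$. Let $\theta:\mathcal M\to[0,\infty)$ be upper semicontinuous, and let $b:\mathcal M\to\mathbb R^n$ be any Borel field. Then there is a function $q$ with arbitrarily small integral, positive and $C^1$ off $\mathcal M$, such that the measure*

$$\mu=\theta\,\mathcal H^k|_{\mathcal M}+q\,dx$$

*has the following properties. Its generator is given by (1.1) at every interior point of $\Omega\setminus\mathcal M$. At $\mu$-almost every $x\in\mathcal M$, its generator exists and equals $\mathcal L_{\Pi_x,b(x)}$.*

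By Lusin's theorem, every integrable density on $\mathcal M$ becomes upper semicontinuous when it is restricted to a suitable compact set that carries nearly all of its mass.

The construction rests on an exact identity. Let $p=n-k\ge1$. Since $W_r=(2\pi r^2)^{p/2}G_r$,

$$W_rG_a\sigma=(r/R)^p\,W_R\sigma,\qquad R=\sqrt{r^2+a^2}.\tag{3.5}$$

Thus mass that has been blurred at scale $a$ acts as before at scales $r\gg a$, and is invisible at scales $r\ll a$. The transition is described by

$$\chi(s)=1-\Big(\frac{s}{\sqrt{1+s^2}}\Big)^p,$$

which decreases from $\chi(0)=1$ to $\chi(\infty)=0$. Lemma 3.8 shows that any drift can be switched on with this same profile, at negligible cost.

**Lemma 3.8.** *Let $v:\mathcal M\to\mathbb R^n$ be continuous and $\delta>0$. For every sufficiently small $h>0$ there are $\phi\in C^1(\mathcal M)$, a function $q_*\ge0$ that is $C^1$ off $\mathcal M$, and a Borel set $X\subset\mathcal M$, such that $\sigma=[\phi]+q_*dx$ satisfies the following.*

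1. *The numbers $\|\phi\|_\infty$, $\int q_*$ and $\mathcal H^k(X)$, and the $C^1$ norm of $q_*$ on $\{\operatorname{dist}(\cdot,\mathcal M)\ge\delta\}$, are at most $\delta$.*
2. *The limit $\lim_{r\to0}D_r\sigma$ exists everywhere on $\mathcal M$.*
3. *$|D_r\sigma-\chi(r/h)v|\le\delta$ on $\mathcal M\setminus X$, for all $r>0$.*

The proof is in Appendix A.4. Tangential drifts are produced there by blurred oscillations. Normal drifts are produced by the following layers, which also serve in Section 4.

Let $V_a$, $0<a\le h$, be vector fields on $\mathcal M$ with $|V_a|\le\Lambda(a)$, where $\Lambda>0$ is integrable. Define

$$q_V=\int_0^h\Big(-pa\operatorname{div}G_a[V_a]+c_n\Lambda(a)\,G_{2a}[1]\Big)da.\tag{3.6}$$

Since $|z|e^{-|z|^2/2}\le Ce^{-|z|^2/8}$, a large enough constant $c_n$ makes $q_V$ positive. It is smooth off $\mathcal M$. By (3.5), with $R=\sqrt{r^2+a^2}$ and $R'=\sqrt{r^2+4a^2}$,

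$$D_rq_V=\int_0^hJ_RV_a\;w_r(a)\,da+c_n\int_0^h\Lambda(a)\Big(\frac r{R'}\Big)^pD_{R'}[1]\,da,\tag{3.7}$$

where $w_r(a)=p\,a\,r^pR^{-p-2}$ and

$$J_RV(x)=(2\pi)^{-k/2}\int_{(\mathcal M-x)/R}(I-zz^T)V(x+Rz)\,e^{-|z|^2/2}d\mathcal H^k(z).$$

The measure $w_r(a)da$ is a probability measure on $(0,\infty)$, under which the law of $a/r$ does not depend on $r$. Also $\int_0^hw_r=\chi(r/h)$. For continuous $V$, the fields $J_RV$ are uniformly bounded and converge uniformly to $\Pi^\perp V$ as $R\to0$.

**Proof of Theorem 3.7.** Fix $\eta>0$. By upper semicontinuity there are $C^1$ functions $\theta_0>\theta_1>\cdots$ on $\mathcal M$ that decrease pointwise to $\theta$, with $\int(\theta_0-\theta)\,d\mathcal H^k<\eta$. Choose $0<\delta_j\le\eta2^{-j}$ with $\delta_j<\min(\theta_j-\theta_{j+1})$.

We construct measures $\mu_j=[\theta_j+\phi_j]+q_jdx$, with $\phi_j\in C^1$ and $\|\phi_j\|_\infty\le\delta_j$, such that $\ell_j=\lim_{r\to0}D_r\mu_j$ exists on $\mathcal M$. Start with $\phi_0=0$, and let $q_0$ be $\eta$ times the standard Gaussian density.

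Given $\mu_{j-1}$, put $\psi=\theta_{j-1}+\phi_{j-1}-\theta_j>0$. We remove this excess density from $\mathcal M$ by blurring it. By (3.4) and (3.5), as $h\to0$,

$$D_r\big(G_h[\psi]-[\psi]\big)=-\chi(r/h)D_r[\psi]+o(1)=-\chi(r/h)D_0\psi+o(1),\tag{3.8}$$

uniformly on $\mathcal M$ and in $r>0$. The first equality uses uniform continuity in $r$. The second follows by treating $r\le\sqrt h$ and $r>\sqrt h$ separately.

By Lusin's theorem, there is a continuous field $v_j$ that equals $\theta b-\ell_{j-1}$ outside a set of measure at most $\delta_j$. Apply Lemma 3.8 to $v_j+D_0\psi$ and $\delta_j$, and call the resulting measure $\sigma_j$. Take $h$ so small that the error in (3.8), and the $C^1$ norm of $G_h[\psi]$ on $\{\operatorname{dist}(\cdot,\mathcal M)\ge\delta_j\}$, are also at most $\delta_j$. Set

$$\mu_j=\mu_{j-1}+G_h[\psi]-[\psi]+\sigma_j .$$

This measure has the required form, with $q_j\ge q_{j-1}$. Outside a set $X_j$ of measure at most $2\delta_j$, we have $v_j=\theta b-\ell_{j-1}$ and

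$$|D_r(\mu_j-\mu_{j-1})-\chi(r/h)v_j|\le2\delta_j\quad\text{for all }r>0.$$

Letting $r\to0$ gives $|\ell_j-\theta b|\le2\delta_j$ off $X_j$. Consequently, for $j\ge2$,

$$\sup_{r>0}|D_r(\mu_j-\mu_{j-1})|\le2\delta_{j-1}+2\delta_j\quad\text{off }X_{j-1}\cup X_j.\tag{3.9}$$

The functions $q_j$ increase to a function $q$, and they converge locally in $C^1$ off $\mathcal M$. The blurred masses telescope, so $\int q\le(3+\mathcal H^k(\mathcal M))\eta$. Hence $\mu_j\to\mu=[\theta]+q\,dx$ in total variation, and $D_r\mu_j\to D_r\mu$ for each $r$.

By the Borel–Cantelli lemma, almost every $x\in\mathcal M$ belongs to only finitely many $X_j$. At such a point, (3.9) makes the last convergence uniform in $r$. Therefore

$$\lim_{r\to0}D_r\mu(x)=\lim_{j\to\infty}\ell_j(x)=\theta(x)b(x).$$

By (R1), $\mu$ is $k$-flat with density $\theta(x)>0$ at $\mu$-almost every $x\in\mathcal M$. At these points $b_r(x)\to b(x)$, and (3.3) gives the generator. Off $\mathcal M$, Proposition 3.2 applies with $k=n$. $\square$

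## 4. Geometric examples

The first example shows that, in positive codimension, both the formula and the convergence asserted in part 3 of Theorem 3.3 can fail. The second shows that part 2 is false for $\alpha=1$.

### 4.1. Uniform circle with a small amount of noise

Let $\mathcal M$ be the unit circle in $\mathbb R^2$, with arclength $s$, unit tangent $\mathbf t$ and density $\theta=1$. For any $\beta\in\mathbb R$, apply Theorem 3.7 with $b=\beta\mathbf t+H/2$. At almost every point of the circle, the generator is

$$\mathcal Lf=-\tfrac14(\Delta f+\partial_s^2f)-\tfrac\beta2\,\partial_sf .$$

For $\beta\ne0$ the drift rotates around the circle, although the density on the circle is constant and every $\tilde P_\varepsilon$ is reversible.

The drift can also stay bounded without converging, on the circle or on any closed $C^2$ submanifold with $k<n$. By Fubini's theorem, there is a unit vector $\xi$ with $\Pi_x^\perp\xi\ne0$ for almost every $x\in\mathcal M$. In (3.6), take $h=1$, $\Lambda=1$ and $V_a=\omega(a)\xi$, where $\omega(a)=\sin\log\log(3/a)$.

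For each fixed $c>0$ we have $\omega(cr)-\omega(r)\to0$ as $r\to0$. By (3.7) and dominated convergence, the measure $\mu=[1]+q_Vdx$ satisfies

$$b_r(x)=\tfrac12H(x)+\omega(r)\Pi_x^\perp\xi+o(1)$$

almost everywhere on $\mathcal M$. Thus almost every point of $\mathcal M$ belongs to $\Sigma$, while the generator exists at almost none of them.

### 4.2. Lacunary curve

**Proposition 4.1.** *Let $0<k<n$ and let $\Omega$ be the unit ball. There is a measure whose generator exists at every point of its support that is interior to $\Omega$, such that $\mu(\Sigma_k)>0$ and $\mu(\Sigma_k\cap\mathcal N)=0$ for every $k$-dimensional $C^{1,1}$ submanifold $\mathcal N$.*

**Proof.** First let $n=2$ and $k=1$, and identify $\mathbb R^2$ with $\mathbb C$. Put

$$\vartheta(s)=\frac12\sum_{j\ge1}\frac{\sin(2^js)}{2^j\sqrt j},\qquad \kappa(s,r)=\frac12\sum_{j\ge1}\frac{e^{-4^jr^2}\cos(2^js)}{\sqrt j}.$$

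Let $\Gamma$ be the curve $\gamma(s)=\int_0^se^{i\vartheta}$, with tangent $\mathbf t=e^{i\vartheta}$ and normal $\mathbf n=i\mathbf t$. Since $|\vartheta|\le\frac12$, it is a Lipschitz graph, so (3.6) and (3.7) remain valid for $\mathcal M=\Gamma$.

For $r\le1$ we have $|\kappa(s,r)|\le\Lambda(r):=C\log(2/r)$. Let

$$\eta(r)=\sum_{j\ge1}j^{-1/2}\min\{2^jr,(2^jr)^{-1}\}^{1/2},$$

which tends to $0$ with $r$. Estimating the terms with $2^jr\le1$ by Taylor's formula, and the other terms by their size, gives

$$|\vartheta(s+r\tau)-\vartheta(s)-r\tau\kappa(s,r)|\le Cr\eta(r)(1+\tau^2),\tag{4.1}$$

$$|\kappa(s+r\tau,a)-\kappa(s,r)|\le C\eta(r)\Big(1+|\tau|^{1/2}+\sqrt{a/r}+\sqrt{r/a}\Big).\tag{4.2}$$

In particular, $\vartheta$ is Hölder continuous with exponent $3/4$.

*The drift of the curve.* Fix $x=\gamma(s)$ and let $z_r(\tau)=(\gamma(s+r\tau)-x)/r$. By (4.1),

$$z_r(\tau)=\tau\mathbf t+\tfrac12r\kappa(s,r)\tau^2\mathbf n+o(r)(1+|\tau|^3).$$

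Comparing real parts shows that the segment from $\tau\mathbf t$ to $z_r(\tau)$ stays at distance at least $|\tau|\cos\frac12$ from the origin. Hence Taylor remainders along it have Gaussian decay in $\tau$. Expanding $ze^{-|z|^2/2}$ at $\tau\mathbf t$ gives

$$D_r[1](x)=\frac1{r\sqrt{2\pi}}\int z_re^{-|z_r|^2/2}d\tau=\tfrac12\kappa(s,r)\mathbf n+o(1).\tag{4.3}$$

*A compensating layer.* Use (3.6) with $h=1$ and $V_a=-\frac12\kappa(\cdot,a)\mathbf n$. By (4.3), the second integrand in (3.7) is at most $C\Lambda(a)^2r/R'$, so that integral tends to $0$.

In $J_RV_a(x)$, replace $z_R(\tau)$ by $\tau\mathbf t$ and $\mathbf n(s+R\tau)$ by $\mathbf n(s)$. Hölder continuity gives

$$J_RV_a(x)=-\frac{\mathbf n}{2\sqrt{2\pi}}\int\kappa(s+R\tau,a)e^{-\tau^2/2}d\tau+O\big(R^{3/4}\Lambda(a)\big).$$

Integrate against $w_r(a)=arR^{-3}$, whose mass on $(0,1)$ is $1-O(r)$. The error term contributes $O(r^{3/4}\Lambda(r))$. By (4.2), replacing $\kappa(s+R\tau,a)$ by $\kappa(s,r)$ costs $O(\eta(r))$. Therefore

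$$D_rq_V(x)=-\tfrac12\kappa(s,r)\mathbf n+o(1).$$

Let $\mu=[1]+q_Vdx$. We have shown that $D_r\mu\to0$ at every point of $\Gamma$. The mass of $G_{2a}[1]$ in $B(x,r)$ is at most $C\min\{r,r^2/a\}$, so $\int_{B(x,r)}q_V=o(r)$. Hence $\mu$ is $1$-flat at $x$, and the generator exists there by (3.3). It exists off $\Gamma$ by Proposition 3.2. Up to a null set, $\Sigma_1=\Gamma\cap\Omega$.

*Failure of $C^{1,1}$ regularity.* Suppose that a $C^{1,1}$ curve meets $\Gamma$ in a set of positive length. The two tangent lines agree at density points of the intersection. Hence $\vartheta$ is Lipschitz on a set $A\subset\mathbb R$ of positive measure.

If $s\in A$ is a density point and $r$ is small, then $s+r\tau\in A$ for some $\tau\in[1,2]$. By (4.1), $\kappa(s,r)$ stays bounded as $r\to0$. Taking $r=2^{-J}$, we find that the sums $\sum_{j\le J}j^{-1/2}\cos(2^js)$ are bounded on a set of positive measure. This contradicts the Salem–Zygmund theorem [17], by which these sums, divided by $(\frac12\log J)^{1/2}$, converge in distribution on $[0,2\pi]$ to a standard normal variable.

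*Other dimensions.* Take the product of $\mu$ with Lebesgue measure on $\mathbb R^{k-1}$ and a point mass at the origin of $\mathbb R^{n-k-1}$. The measures $\pi_{x,r}$ factor, so flatness and convergence of the drift persist on the support. An intersection of positive measure with a $C^{1,1}$ submanifold again produces a set $A$ as above, by comparing tangent planes and using Fubini's theorem. $\square$

## 5. Conclusion

We described the pointwise generator of the MGC diffusion for an arbitrary measure. At almost every point where it exists, it has the form (2.1). The measure there is carried by submanifolds of class $C^{1,\alpha}$ for all $\alpha<1$, but in general not for $\alpha=1$. The formula of [5] holds in full dimension with no smoothness hypothesis. In positive codimension, an arbitrarily small amount of ambient mass can produce any drift.

These results concern pointwise limits and make no claim about the spectrum. We have also not characterized the sets, of regularity between $C^{1,\alpha}$ and $C^2$, that can carry a generator.

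## Appendix A. Technical proofs

In A.1 and A.2 we write $E=E_K$. In A.1–A.3 we assume $\mu(\Omega)=1$.

### A.1. Proof of Lemma 3.4

*Step 1: the dimension.* Let $\beta_1(x,r)\le\dots\le\beta_n(x,r)$ be the absolute values of the eigenvalues of $\operatorname{Cov}_r(x)-I$, and let $\beta_0=0$. Since $S_r\succeq\operatorname{Cov}_r\succeq0$, (3.1) gives

$$r\,\partial_r\log Z_r(x)\ge i\,(1-\beta_i(x,r)),\qquad 0\le i\le n.\tag{A.1}$$

For $x\in E$, let $k(x)$ be the largest $k$ such that $\beta_k(x,r)\le r^{0.02}$ for all small $r$. Integrating (A.1) yields

$$\mu(B(x,r))\le e^{1/2}Z_r(x)\le C_xr^{k(x)}.\tag{A.2}$$

Thus the restriction of $\mu$ to $\{k(x)=k\}$ is absolutely continuous with respect to $\mathcal H^k$. This settles the case $k=n$. From now on fix $k<n$.

*Step 2: flatness from one scale.* Suppose that $x\in E$, that $r$ is small in terms of $n$ and $K$, and that $\beta_{k+1}(x,r)\ge r^{0.02}$. Let $V$ be spanned by orthonormal eigenvectors corresponding to $\beta_1,\dots,\beta_k$.

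By (3.2), the third moments of $\pi_{y,r}$ are $O(\log^{3/2}(1/r))$ for $y\in B(x,r)$. For $y\in E\cap B(x,r)$, Taylor's formula for $m_r$ therefore gives

$$r^{0.02}\operatorname{dist}(y-x,V)\le|(\operatorname{Cov}_r(x)-I)(y-x)|\le2Kr^2+C\log^{3/2}(1/r)\frac{|y-x|^2}r .$$

Hence $\operatorname{dist}(y-x,V)\le\frac12\big(r^{1.96}+r^{-1.04}|y-x|^2\big)$.

Put $r_j=\exp(-1.1^j)$. Let $A_j$ be the set of $x\in E$ such that $\beta_{k+1}(x,r)\ge r^{0.02}$ for some $r\in[r_{j+1},r_j]$. Every $\rho\in[r_{j+6},r_{j+3}]$ has the form $\rho=r^c$ with $1.1^2\le c\le1.1^6$. Note that $1.1^7<1.96$ and $0.9\cdot1.1^2>1.04$. It follows that, for large $j$, for $x\in A_j$ and for every such $\rho$, there is a $k$-dimensional subspace $V_\rho$ with

$$\operatorname{dist}(y-x,V_\rho)\le\rho^{1.1}\quad\text{for all }y\in E\cap B(x,\rho).\tag{A.3}$$

*Step 3: flatness at all small scales.* Let $j$ be large, $\rho=r_{j+3}$ and $\tau=r_{j+4}=\rho^{1.1}$. Choose a maximal $\tau$-separated set $\{x_i\}$ in $A_j\setminus A_{j+3}$.

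Since $x_i\notin A_{j+3}$, integrating (A.1) with index $k+1$ over $[\tau,\rho]$ gives

$$Z_\tau(x_i)\le2(\tau/\rho)^{k+1}Z_\rho(x_i).$$

By (A.3), any set of diameter $\rho$ contains at most $C(\rho/\tau)^k$ of the points $x_i$. Hence $\sum_ie^{-|y-x_i|^2/2\rho^2}\le C(\rho/\tau)^k$ for every $y$, and $\sum_iZ_\rho(x_i)$ obeys the same bound. Therefore

$$\mu(A_j\setminus A_{j+3})\le e^{1/2}\sum_iZ_\tau(x_i)\le C\tau/\rho=Cr_{j+3}^{0.1}.$$

These bounds are summable. For almost every $x$, then, $x\in A_j$ implies $x\in A_{j+3}$ once $j$ is large. A point with $k(x)=k$ lies in infinitely many $A_j$. So almost every such point lies in all of $A_j,A_{j+3},A_{j+6},\dots$ for some $j$, and satisfies (A.3) for all small $\rho$.

Split these points into countably many Borel sets $F$ on which the constant in (A.2) and the range of $\rho$ in (A.3) are uniform. If $k=0$, then (A.3) says that each point of $F$ is isolated in $E$, so $F$ is countable. Assume now that $k\ge1$.

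*Step 4: convergence of the planes.* Let $N(\rho)$ be the least number of balls of radius $\rho$, centered in $F$, that cover $F$. By (A.3),

$$N(\rho)\le C(r_j/\rho)^kN(r_j)\qquad\text{for }\rho\in[r_{j+1},r_j].$$

Since $j=O(\log\log(1/\rho))$, iteration gives $N(\rho)\le\rho^{-k-0.01}$ for small $\rho$.

Consequently, the points $x\in F$ with $\mu(F\cap B(x,2\rho))\le\rho^{k+0.05}$ have total measure at most $\rho^{0.04}$. By the Borel–Cantelli lemma along dyadic radii, almost every $x\in F$ satisfies

$$\mu(F\cap B(x,\rho))\ge c\rho^{k+0.05}\quad\text{for small }\rho.\tag{A.4}$$

Fix such a point. Let $\omega$ be the operator norm of the difference between the projections onto $V_\rho$ and $V_{2\rho}$, and suppose $\omega>0$. The intersection of the $\delta$-neighborhoods of these two subspaces lies within $2n\delta/\omega$ of a $(k-1)$-dimensional subspace [10, Lemma 2.1]. By (A.3), the set $F\cap B(x,\rho)$ thus lies within $w=C\rho^{1.1}/\omega$ of a $(k-1)$-plane.

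If $w\le\rho$, cover this set by $C(\rho/w)^{k-1}$ balls of radius $w$ centered in $F$. Then (A.2) gives $\mu(F\cap B(x,\rho))\le C\rho^{k-1}w$. The same bound is immediate if $w>\rho$. Comparison with (A.4) yields $\omega\le C\rho^{0.05}$.

Hence $V_{2^{-i}}$ converges to a subspace $T$. By (A.3), $\operatorname{dist}(y-x,T)=o(|y-x|)$ for $y\in F$. Fact (R2) completes the proof. $\square$

### A.2. Proof of Lemma 3.5

Take $x=0$, and write $y=(y',y'')\in T_0\times T_0^\perp$. By (2.2), $r^{-k}Z_r(rw)$ converges to a positive multiple of $e^{-|w''|^2/2}$, locally uniformly with all derivatives in $w$. Its logarithmic gradient is $m_r(rw)$. Hence $M_r(w):=\Pi_0^\perp m_r(rw)$ converges to $-w''$ in the same sense.

For small $r$ and $|w'|\le1$, the map $w''\mapsto w''+M_r(w',w'')$ is therefore a $\frac12$-contraction of the unit ball. Let $g_r(w')$ be its fixed point, so that $|w''-g_r(w')|\le2|M_r(w)|$. By the implicit function theorem, the derivatives of $g_r$ of any fixed order are bounded uniformly for small $r$. Since $|m_r|\le Kr$ on $E$,

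$$|y''-rg_r(y'/r)|\le2Kr^2,\qquad y\in E\cap B(0,r).$$

Fix an integer $d\ge4/(1-\alpha)$. For small $\rho$, put $r=\rho^{(1+\alpha)/2}$, and let $P_\rho$ be the Taylor polynomial of degree $d$ of $rg_r(\cdot/r)$ at $0$. On $|y'|\le\rho$ the remainder is at most $Cr(\rho/r)^{d+1}\le C\rho^2$. Thus

$$|y''-P_\rho(y')|\le C\rho^{1+\alpha},\qquad y\in E\cap B(0,\rho).\tag{A.5}$$

Because $0$ is a $\mu$-density point of $E$, (2.2) also holds for $\mu|_E$. Hence the sets $\{y'/\rho:y\in E\cap B(0,\rho)\}$ become dense in the unit ball of $T_0$ as $\rho\to0$. The polynomials of degree at most $d$ form a finite dimensional space. For small $\rho$, their supremum on the unit ball is therefore at most twice their supremum on these sets.

Apply this to $P_\rho-P_{2\rho}$. By (A.5), its coefficients of degree $i$ are $O(\rho^{1+\alpha-i})$. Now sum over dyadic radii. The coefficients of $P_\rho$ of degree $i\le1$ converge, with error $O(\rho^{1+\alpha-i})$. Those of degree $i\ge2$ are themselves $O(\rho^{1+\alpha-i})$, because $\alpha<1$.

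So there is an affine map $\ell$ with $|y''-\ell(y')|\le C\rho^{1+\alpha}$ on $E\cap B(0,\rho)$ for all small $\rho$. We have $\ell(0)=0$ because $0\in E$. The linear part of $\ell$ vanishes by (2.2) for $\mu|_E$. $\square$

### A.3. Proof of Lemma 3.6

We use the Remez inequality of Brudnyi and Ganzburg [7]. Let $B\subset\mathbb R^n$ be a ball, let $|B\setminus F|\le\delta|B|$ with $\delta<1$, and let $P$ be a real polynomial of degree at most $d$. Then

$$\sup_B|P|\le \mathsf T_d\Big(\frac{1+\delta^{1/n}}{1-\delta^{1/n}}\Big)\sup_{B\cap F}|P|,$$

where $\mathsf T_d$ is the Chebyshev polynomial. Since $\mathsf T_d(s)\le(s+\sqrt{s^2-1})^d$ for $s\ge1$, we can fix $\delta=\delta(n)>0$ so that the factor is at most $2^{d/32}$.

Fix $R_0>0$. Let $F'$ be the set of $x\in F_M$ such that $u(x,t)\to q(x)$ and $|B(x,R)\setminus F_M|\le\delta|B(x,R)|$ for all $R\le R_0$. By Lebesgue differentiation, these sets exhaust almost all of $F_M$ as $R_0\downarrow0$. It suffices to treat $F'$.

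*Step 1: a bound in a parabolic region.* Suppose $0\in F'$. Let $v=\partial_iu/M$ for some $i$, and put

$$N(t)=\max\Big\{1,\ \sup_y|v(y,t)|e^{-|y|^2/8t}\Big\}.$$

We have $|v|\le1$ on $F_M$ and $|v|\le C_nt^{-(n+1)/2}$ everywhere. The formula

$$v(\zeta,t)=(\pi t)^{-n/2}\int e^{-(\zeta-y)\cdot(\zeta-y)/t}\,v(y,t/2)\,dy$$

extends $v(\cdot,t)$ to an entire function on $\mathbb C^n$. Using $|y|^2\le2|\operatorname{Re}\zeta|^2+2|y-\operatorname{Re}\zeta|^2$, we obtain

$$|v(\zeta,t)|\le2^{n/2}N(t/2)e^{|\zeta|^2/t}.\tag{A.6}$$

Let $R\le R_0$, $A=2^{n/2}N(t/2)e^{4R^2/t}$ and $d=\lceil\log_2A\rceil$. By Cauchy's estimates on $|\zeta|\le2R$, the Taylor polynomial of degree $d$ approximates $v(\cdot,t)$ on $B(0,R)$ with error at most $A2^{-d}\le1$. This polynomial is bounded by $2$ on $F_M\cap B(0,R)$. The Remez inequality gives

$$\sup_{B(0,R)}|v(\cdot,t)|\le1+2\cdot2^{d/32}\le C_nN(t/2)^{1/32}e^{R^2/8t}.$$

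For $|y|>R_0$, the crude bound on $v$ gives $|v(y,t)|\le e^{|y|^2/8t}$ whenever $t\le t_0=t_0(n,R_0)$. Hence

$$N(t)\le C_nN(t/2)^{1/32},\qquad t\le t_0 .$$

Iterate this inequality $j$ times. Since $\log N(2^{-j}t)=O(j)$, letting $j\to\infty$ gives $N(t)\le C_n^{32/31}$.

Now (A.6) and Cauchy's estimates give $|\nabla^2u(0,t)|\le CM/\sqrt t$. Integrate $\partial_tu=\frac12\Delta u$ in time, and use the bound on $N(t)$ to move in space. For every $x\in F'$ we get

$$|u(y,t)-q(x)|\le CM\sqrt t\qquad\text{if }|y-x|\le\sqrt t,\ t\le t_0.\tag{A.7}$$

*Step 2: identification of the limit.* Apply (A.7) at two nearby points $x,x'\in F'$, with $y=x$ and $t=|x-x'|^2$. Together with $q\le M$, this shows that $q$ is Lipschitz on $F'$. Let $g$ be a Lipschitz extension of $q|_{F'}$ to $\mathbb R^n$.

Almost every $x\in F'$ is a density point of $F'$ at which $g$ is differentiable. At such a point $\nabla_{\rm ap}q(x)=\nabla g(x)$. The functions

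$$U_r(y,s)=\frac{u(x+ry,r^2s)-q(x)}r-\langle\nabla g(x),y\rangle$$

solve the heat equation for $s>0$. For bounded $y$, there is $x'\in F'$ with $|x'-x-ry|=o(r)$, uniformly in $y$. Applying (A.7) at $x'$ gives $|U_r(y,s)|\le CM\sqrt s+o(1)$, locally uniformly in $\mathbb R^n\times(0,\infty)$.

By interior estimates, every sequence $r\to0$ has a subsequence along which $U_r$ converges locally, with its derivatives, to a solution $U$ with $|U|\le CM\sqrt s$. Uniqueness of bounded solutions of the Cauchy problem gives $U=0$. Therefore

$$\nabla u(x,r^2)-\nabla g(x)=\nabla U_r(0,1)\to0.\qquad\square$$

### A.4. Proof of Lemma 3.8

The class of fields $v$ for which the lemma holds for all $\delta$ is closed under sums and uniform limits. We have $v=\Pi^\perp v+\sum_iv_i\,\Pi e_i$. Approximate each coordinate $v_i$ by a $C^1$ function, and cut it off where $|\Pi e_i|$ is small. This reduces the proof to the two cases below.

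In both cases, $q_*$ is built from Gaussians of width $O(h)$ centered on $\mathcal M$, and has integral $O(h)$. So its bounds in assertion 1 hold for small $h$.

*Case 1: $v$ is a continuous normal field.* Take $\phi=0$ and $X=\emptyset$. Let $q_*=q_V$ be given by (3.6), with $V_a=v$ and constant $\Lambda$.

The second term of (3.7) is $O(h)$ uniformly in $r$, and it tends to $0$ as $r\to0$. The first term tends to $v$ as $r\to0$, which proves assertion 2. The first term differs from $\chi(r/h)v$ by

$$\int_0^h(J_Rv-v)\,w_r(a)\,da.$$

As $h\to0$, this is uniformly small for $r\le\sqrt h$, because $R$ is then small. For $r>\sqrt h$ it is at most $C\chi(h^{-1/2})$. This proves assertion 3.

*Case 2: $v=g\,\Pi\xi$, where $\xi\in\mathbb R^n$, $g\in C^1(\mathcal M)$ and $\Pi_x\xi\ne0$ on $\operatorname{supp}g$.*

*Step 1: the drift of an oscillation.* Let $f\in C^1(\mathcal M)$, $\zeta\in\mathbb R^n$ and $\psi_h=hfe^{i\langle\zeta,\cdot\rangle/h}$. We claim that, as $h\to0$,

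$$D_{hs}[\psi_h](x)=if(x)\,e^{i\langle\zeta,x\rangle/h}\,e^{-s^2|\Pi_x\zeta|^2/2}\,\Pi_x\zeta+o(1),\tag{A.8}$$

uniformly in $x\in\mathcal M$ and $s>0$. Both $D_{hs}[\psi_h]$ and the main term on the right are $O(1/s)$, uniformly in $h$. So it suffices to consider $s$ in a bounded interval $(0,s_0]$. With $r=hs$,

$$D_r[\psi_h](x)=\psi_h(x)D_r[1](x)+(2\pi)^{-k/2}\int_{(\mathcal M-x)/r}ze^{-|z|^2/2}\,\frac{\psi_h(x+rz)-\psi_h(x)}r\,d\mathcal H^k(z).$$

The first term is $O(h)$ by (3.4). The difference quotient equals

$$f(x)e^{i\langle\zeta,x\rangle/h}\,\frac{e^{is\langle\zeta,z\rangle}-1}s+O(h|z|).$$

The functions $(e^{is\langle\zeta,z\rangle}-1)/s$ vanish at $z=0$ and are uniformly Lipschitz. We may therefore replace $(\mathcal M-x)/r$ by $T_x\mathcal M$ with a uniform error $o(1)$. The resulting Gaussian integral gives (A.8).

*Step 2: correcting the profile.* For $\lambda>0$ and $a>0$, put

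$$\Psi_{\lambda,a}(s)=s^p(s^2+a^2)^{-p/2}e^{-\lambda(s^2+a^2)}.$$

For fixed $\lambda$, we claim that these functions span a dense subspace of $C_0((0,\infty))$. Remove the constant factor $e^{-\lambda a^2}$ and differentiate repeatedly with respect to $a^2$ at $a=1$. The difference quotients converge uniformly. Because $p>0$, the closed span contains

$$s^p(1+s^2)^{-p/2}e^{-\lambda s^2}\,(1+s^2)^{-m},\qquad m=0,1,2,\dots$$

Every function in $C_c((0,\infty))$ is the weight $s^p(1+s^2)^{-p/2}e^{-\lambda s^2}$ times a continuous function of $(1+s^2)^{-1}\in[0,1]$. The Weierstrass theorem proves the claim.

The function $\chi(s)-e^{-\lambda s^2}$ belongs to $C_0((0,\infty))$. Hence, for any $\delta''>0$, there are finitely many $a_l>0$ and real $c_l$ with

$$\sup_{s>0}\Big|e^{-\lambda s^2}+\sum_lc_l\Psi_{\lambda,a_l}(s)-\chi(s)\Big|<\delta''.\tag{A.9}$$

The same choice works for all nearby values of $\lambda$.

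Fix an integer $j\ne0$. The function $\lambda_j(x)=j^2|\Pi_x\xi|^2/2$ is continuous and positive on $\operatorname{supp}g$. A partition of unity therefore gives finitely many $a_{jl}>0$ and real $c_{jl}\in C^1(\mathcal M)$ such that (A.9) holds at every $x\in\operatorname{supp}g$, with $\lambda=\lambda_j(x)$ and $c_l=c_{jl}(x)$. We make the same choice for $j$ and $-j$.

*Step 3: the construction.* Given $\delta'>0$, choose a real trigonometric polynomial $\Phi(t)=\sum_{j\ne0}\Phi_je^{ijt}$ such that $|\Phi'-1|\le\delta'$ outside a fraction $\delta'$ of the circle. To obtain it, take a continuous function of mean zero that equals $1$ outside a short arc, approximate it by its Fejér means, and integrate. Apply Step 2 to each frequency of $\Phi$, with $\delta''=\delta'/\sum_j|j\Phi_j|$.

Let $t(x)=\langle\xi,x\rangle/h+t_0$. By averaging over the phase, we can choose $t_0=t_0(h)$ so that the set $X=\{x\in\mathcal M:|\Phi'(t(x))-1|>\delta'\}$ has measure at most $\delta'\mathcal H^k(\mathcal M)$. Define

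$$\phi=hg\,\Phi(t),\qquad q_*=h\sum_{j,l}G_{ha_{jl}}\big[\,C_*+\Phi_j\,g\,c_{jl}\,e^{ijt}\big],$$

where $C_*\ge\max_{j,l}\|\Phi_jgc_{jl}\|_\infty$ does not depend on $h$. Pairing $j$ with $-j$ shows that $q_*$ is real and nonnegative. By (3.4) and (3.5), $D_r\sigma\to D_0\phi$ as $r\to0$, which is assertion 2.

The constants $C_*$ contribute $O(h)$ to $D_r\sigma$, uniformly in $r$. By (3.5) and (A.8), uniformly on $\mathcal M$ and in $s>0$,

$$D_{hs}\sigma=g\,\Pi\xi\sum_jij\Phi_je^{ijt}\Big(e^{-\lambda_js^2}+\sum_lc_{jl}\Psi_{\lambda_j,a_{jl}}(s)\Big)+o(1).$$

By (A.9), this differs from $\chi(s)\Phi'(t)v$ by at most $\delta'\|v\|_\infty+o(1)$. Off $X$, it therefore differs from $\chi(s)v$ by at most $2\delta'\|v\|_\infty+o(1)$. Choosing first $\delta'$ and then $h$ small proves assertions 1 and 3. $\square$
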